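# Predictor Feedback without Forward Completeness: Exact Limits of Global Stabilization under State-Dependent Transport Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a nonlinear ODE can be globally stabilized through an inhomogeneous transport PDE whose speed depends on the ODE state $X$ and on its moving-window integral $R$. We assume locally Lipschitz data, a positive speed, a globally stabilizing feedback for the delay-free plant, and a source that grows at most linearly in the local PDE state. We do not assume forward completeness, bounds on the speed, or a growth condition on the recirculation. A multi-layer predictor feedback then stabilizes every state from which some input can keep the solution bounded. If all bounded measurable states have this property, a global $\mathcal{KL}$ estimate in the supremum norm follows automatically.

For boundary actuation of the PDE state and sources of linear growth, we obtain explicit criteria that admit plants with finite escape time. Some speed law $\lambda(R)$ makes the system globally stabilizable if and only if $\int X\,dt$ is unbounded along every solution that escapes under a bounded input. This holds for all quadratic plants of order at most three. It fails for a quadratic plant of order four and for a scalar cubic plant. For the speed $(1+|R|)^\gamma$, $\gamma\ge0$, and plants of order at least two, the sharp growth exponent is $(2\gamma+1)/(\gamma+1)$.

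Finally, for the buffer-driven production line of Li, Shang and Diagne with constant friction, we find a sharp recycling threshold. Below it, a nonnegative inflow stabilizes every nonnegative state. Above it, the line can stall whatever the control.

## 1. Introduction

### 1.1 State of the art of global delay compensation

Predictor feedback goes back to Smith [2] and Artstein [3]. It evaluates a delay-free control law at the state that the plant will have when the input arrives. For a nonlinear plant, that state need not exist. The solution of $\dot X=X^2+U(t-D)$ can escape before the control acts, so this system cannot be globally stabilized for any constant $D>0$ [4]. Since Krstic's general design [5], forward completeness has therefore been the standing hypothesis of global delay compensation.

State-dependent delays raise a second difficulty, since the input may never arrive. Bekiaris-Liberis and Krstic [6] obtain regional results under a feasibility condition on the delay rate. Diagne, Bekiaris-Liberis, Otto and Krstic [7] obtain global results for a transport PDE with speed $\lambda(X)$, assuming forward completeness and a positive lower bound on the speed. For semilinear actuators, Strecker and Aamo [8] combine forward prediction with backward integration along a characteristic, and [9] extends this method to PDE–ODE systems.

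The closest work is that of Li, Shang and Diagne [1]. There the speed depends on a moving-window integral of the plant state, and the PDE contains recirculation and linear friction. Their global theorem requires:

- a forward complete plant with an input-to-state stabilizing nominal law;
- a speed between two positive constants;
- a uniformly Lipschitz recirculation that is independent of the plant state.

Their production model has a speed that tends to zero under congestion, and they guarantee a nonnegative inflow only locally.

These results treat the state dependence of the speed as something to be compensated. But it also decides whether the input arrives in time. A line that accelerates can outrun an escaping plant, and a line that slows down can cut off a stable one. We determine when each of these happens.

### 1.2 Contributions

**(1) A necessary and sufficient condition.** Assume a nominal stabilizer exists and the source grows at most linearly in the local PDE state. Theorem 1 shows that global stabilization is possible exactly when every initial load leaves the line before the solution becomes unbounded. The source may include nonlinear friction, superlinear recirculation and the plant state.

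Necessity is elementary. The main point is that this qualitative condition implies a uniform $\mathcal{KL}$ estimate. The corresponding fact for ODEs is the boundedness of reachable sets [10]. It fails for delay equations with continuous histories [13], and it holds for finitely many discrete delays with bounded measurable histories [14]. Here the delay is state-dependent and the memory is distributed and nonlinear.

**(2) Global stabilization of plants with finite escape time.** For actuation of the PDE state and sources of linear growth, Theorem 2 characterizes the plants that some window-dependent speed makes globally stabilizable. Theorem 3 decides the question for the polynomial classes of every degree and order. Theorem 4 gives a sharp integral test relating the growth of the plant to that of the speed. To our knowledge, these are the first global predictor results for plants that are not forward complete. They require an unbounded speed, and Theorem 2 shows that this is unavoidable.

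**(3) Global control of the production line by nonnegative inflow.** For the model of [1], Theorem 5 gives a nonnegative, globally stabilizing feedback when friction exceeds recycling at every stage. For constant friction this threshold is sharp.

The paper is organized as follows. Section 2 presents the design and the general criterion. Section 3 treats plants with finite escape time, and Section 4 treats the production line. Section 5 concludes. The lemmas are proved in the appendices.

## 2. Mixed PDE–ODE system with unrestricted speed and recirculation

### 2.1 Problem statement and main result

Let $D,\tau>0$ and $X(t)\in\mathbb R^n$, and write

$$R(t)=\int_{t-\tau}^tX(\theta)\,d\theta,\qquad W=(X,R),\qquad y(t)=u(0,t).$$

We consider

$$\dot X(t)=f(X(t),q(t)),\qquad q(t)=\nu(W(t))\,y(t),\tag{1}$$

$$\partial_tu(x,t)=\lambda(W(t))\,\partial_xu(x,t)+g\big(x,u(x,t),y(t),W(t)\big),\tag{2}$$

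$$\nu(W(t))\,u(D,t)=U(t),\tag{3}$$

with $u$ scalar and $x\in[0,D]$. The functions $f,g,\lambda,\nu$ are locally Lipschitz, $\lambda$ and $\nu$ are positive, $f(0,0)=0$, and $g(x,0,0,0)=0$. The choice $\nu=1$ gives actuation of the PDE state, and $\nu=\lambda$ gives flux actuation.

**Assumption 1.** There is a locally Lipschitz $\kappa$ with $\kappa(0)=0$ such that the origin of $\dot X=f(X,\kappa(X))$ is globally asymptotically stable.

**Assumption 2.** There is a nondecreasing function $L_g$ such that

$$|g(x,u,y,W)|\le L_g(|y|+|W|)\,(1+|u|).$$

The state $z(t)$ consists of $X$ on $[t-\tau,t]$ and $u(\cdot,t)$ on $[0,D)$. Initial states are arbitrary bounded Borel functions, with no compatibility condition, and

$$\|z(t)\|=\sup_{\theta\in[t-\tau,t]}|X(\theta)|+\sup_{x\in[0,D)}|u(x,t)|.$$

The distance travelled by the line is

$$\xi(t)=\int_0^t\lambda(W(\theta))\,d\theta .$$

We call each characteristic $x+\xi(t)=\text{const}$ a *particle*. Inputs and solutions are locally bounded Borel functions. A solution satisfies (1) in integral form, and along every particle the value $v$ of $u$ satisfies

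$$\dot x=-\lambda(W),\qquad \dot v=g(x,v,y,W).\tag{4}$$

Given $z(t)$, the predictor is defined for $0\le s\le x<D$ by the following equations, where $p=(p_1,p_3)$ and the argument $t$ is omitted:

$$\sigma(x)=t+\int_0^x\frac{ds}{\lambda(p(s))},\tag{5}$$

$$p_1(x)=X(t)+\int_0^x\frac{f\big(p_1(s),\nu(p(s))p_2(s)\big)}{\lambda(p(s))}\,ds,\tag{6}$$

$$p_2(x)=v(x,x),\qquad v(x,0)=u(x,t),\tag{7}$$

$$p_3(x)=\int_{t-\tau}^t\mathbf 1_{\{\theta\ge\sigma(x)-\tau\}}X(\theta)\,d\theta+\int_0^x\mathbf 1_{\{\sigma(s)\ge\sigma(x)-\tau\}}\frac{p_1(s)}{\lambda(p(s))}\,ds,\tag{8}$$

$$\partial_sv(x,s)=\frac{g\big(x-s,v(x,s),p_2(s),p(s)\big)}{\lambda(p(s))}.\tag{9}$$

**Definition.** A state is *clearing* if (5)–(9) have a bounded solution on $0\le s\le x<D$. In that case $\sigma,p_1,p_3$ extend continuously to $x=D$, and $\sigma(D)-t$ is the *clearing time*. The set of clearing states is denoted by $\mathcal C$.

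On $\mathcal C$ we use the control law

$$U(t)=\nu(W(t))\,v(D,0),\qquad v(D,D)=\frac{\kappa(p_1(D))}{\nu(p(D))},\tag{10}$$

where $v(D,\cdot)$ solves (9) with $x=D$ backward from $s=D$. Assumption 2 guarantees that this solution reaches $s=0$.

**Remark 1.** If $g=g_0(x,y)+c(x)u$, variation of constants in (9) turns (10) into the control laws of [1]. Backward integration in place of an explicit kernel is the device of [8], [9].

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) From every state in $\mathcal C$, the closed loop (1)–(3), (10) has a unique global solution. It satisfies $q=\kappa(X)$ from the clearing time on, and $\|z(t)\|\to0$. The origin is an interior point of $\mathcal C$ and is stable. From a state outside $\mathcal C$, no input produces a bounded solution on $[0,\infty)$.*

*(ii) The following are equivalent.*

- *(a) From every state, some input produces a bounded solution on $[0,\infty)$.*
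- *(b) Every state is clearing.*
- *(c) The law (10) is defined at every state, the clearing time is bounded on bounded sets, and there is $\beta\in\mathcal{KL}$ such that every closed-loop solution satisfies*

$$\|z(t)\|+|U(t)|\le\beta(\|z(0)\|,t),\qquad t\ge0.\tag{11}$$

We call the system *globally stabilizable* when (a)–(c) hold. By (a), a system that is not globally stabilizable in this sense cannot be globally stabilized by any controller.

The proof uses three lemmas, established in Appendix A.

**Lemma 1 (Predictor).** *For every state, (5)–(9) have a unique maximal solution, which continues as long as $\sigma,p_1,v$ remain bounded. The set $\mathcal C$ is open. On $\mathcal C$, the solution is a locally Lipschitz function of the state in the supremum norm.*

**Lemma 2 (Inverse transformation).** *Let $X$ solve $\dot X=f(X,q)$ on $[0,\infty)$, with $X$, its initial history and $q$ bounded. There is exactly one pair $(u,U)$ satisfying (2), (3) and $u(0,t)=q(t)/\nu(W(t))$ for all $t\ge0$.*

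*Given constants $y^*,W^*$, let $u^*$ solve $\lambda(W^*)\partial_xu^*+g(x,u^*,y^*,W^*)=0$ with $u^*(0)=y^*$. Then*

$$\sup_{x\in[0,D]}|u(x,t)-u^*(x)|\le K\sup_{\theta\ge t}\big(|y(\theta)-y^*|+|W(\theta)-W^*|\big),\tag{12}$$

*where $K$ depends only on the system and on a bound for $y,W,y^*,W^*$.*

**Lemma 3 (Uniform clearing).** *If every state is clearing, then for each $r$ the clearing time and the functions $p_1,v$ are bounded uniformly over $\|z\|\le r$.*

### 2.2 Design methodology and proof of Theorem 1

A particle affects the plant and the other particles only when it reaches $x=0$. The plant and the particles now in the line therefore form a closed system until all these particles have left. We call its solution the *free motion*.

Equations (5)–(9) describe the free motion with distance travelled as the independent variable, a standard substitution for threshold delays [15]. Hence, whatever the input,

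$$p_1(x)=X(\sigma(x)),\qquad p_2(x)=y(\sigma(x)),\qquad p_3(x)=R(\sigma(x)).\tag{13}$$

A state fails to clear in one of two ways. Either its free motion becomes unbounded in finite time, or it lasts forever with $\xi<D$. In the second case we say that the line *stalls*.

**Proof of Theorem 1.** *Necessity.* Along a bounded global solution, $\lambda(W)$ has a positive lower bound. Thus $\xi$ reaches $D$ in finite time, and the initial state is clearing. This proves the last claim of (i) and (a)$\Rightarrow$(b). The implication (c)$\Rightarrow$(a) is immediate.

*Existence.* Let $z(0)\in\mathcal C$ have clearing time $\sigma_0$. Define $(X,q)$ by the free motion on $[0,\sigma_0)$ and by $q=\kappa(X)$ afterwards. Both are bounded, so Lemma 2 provides $(u,U)$. By uniqueness for (4), $u(\cdot,0)$ is the given profile.

Every state of this bounded solution is clearing. By (13), the backward integration in Lemma 2 is the one in (10), so $U$ is the feedback. Assumption 1 gives $(y,W)\to0$, and (12) gives $\|z(t)\|\to0$.

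*Uniqueness.* Take any closed-loop solution on $[0,t_1]$, and extend $(X,q)$ by the free motion of $z(t_1)$. By (10) and (13), every particle that enters during $[0,t_1)$ leaves with $q=\kappa(X)$. The extension therefore agrees with the pair $(X,q)$ constructed above. Backward integration of (4) shows that $u$ and $U$ agree as well.

*Stability estimate.* Suppose that the clearing times and free motions are uniformly bounded for $\|z(0)\|\le r$. This holds for small $r$ by Lemma 1, because $0\in\mathcal C$. Under (b), it holds for every $r$ by Lemma 3.

On the resulting bounded set, $|f|\le L(|X|+|y|)$ and $|g|\le L(|v|+|y|+|W|)$ for some $L$. Gronwall's inequality bounds the free motion by $K_1(r)r$, with $K_1$ nondecreasing. Let $T(r)$ be a nondecreasing bound on the clearing time, and let $\beta_0\in\mathcal{KL}$ bound the nominal closed loop. Then

$$|X(t)|\le\beta_0\big(K_1(r)r,\ \max\{0,t-T(r)\}\big),\qquad t\ge\sigma_0,$$

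and $y=\kappa(X)/\nu(W)$ for $t\ge\sigma_0$.

Now apply (12) with $y^*=0$ and $W^*=0$. The supremum of $\|z(t)\|+|U(t)|$ over $\|z(0)\|\le r$ is bounded in $t$. It tends to zero as $t\to\infty$, and it tends to zero uniformly in $t$ as $r\to0$. This proves stability in (i). Under (b), such a function of $(r,t)$ has a $\mathcal{KL}$ majorant, which proves (c). ∎

**Remark 2.** The recirculation need not be Lipschitz. Let $g=-y^3$, $\nu=1$ and $\inf\lambda>0$, and let the plant be forward complete. In the free motion, $I=\int_0^ty^3\,d\theta$ obeys $\dot I=(u(\xi(t),0)-I)^3$. Hence $|I|\le\sup|u(\cdot,0)|$, and every state is clearing.

## 3. Extension to plants with finite escape time

We now express the clearing condition in terms of the plant and the speed alone.

**Assumption 3.** We have $\nu=1$, and $|g(x,u,y,W)|\le L_0(1+|u|+|y|)$ for a constant $L_0$.

This implies Assumption 2 and covers the sources of [1]. Flux actuation is discussed in Remark 4.

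An *escape* is an unbounded solution of $\dot X=f(X,q)$ on a finite interval $[0,T)$, with $q$ bounded and measurable. Along an escape, $|X(t)|\to\infty$ as $t\to T$. The escape is *hidden* if $\int_0^tX\,d\theta$ remains bounded on $[0,T)$. A *window law* is a speed that depends on $R$ only, as in [1].

**Theorem 2 (Escape criterion).** *Let Assumptions 1 and 3 hold.*

*(i) Suppose $\inf\lambda>0$. The system is globally stabilizable if and only if*

$$\int_0^T\lambda\Big(X(t),\ \ell(t)+\int_0^tX\,d\theta\Big)\,dt=\infty\tag{14}$$

*for every escape and every Lipschitz function $\ell:[0,T]\to\mathbb R^n$. This condition does not involve $D$, $\tau$ or $g$.*

*(ii) Some window law makes the system globally stabilizable if and only if the plant has no hidden escape.*

*(iii) For every plant, some speed law depending on $X$ only makes the system globally stabilizable.*

For a speed between two positive constants, (14) is exactly forward completeness. By (iii), the obstruction in (ii) comes entirely from the window, however short it is.

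**Theorem 3 (Polynomial plants).** *Let Assumption 3 hold. Consider the plants of order $n$ that satisfy Assumption 1 and have $f$ polynomial in $(X,q)$ of total degree at most $d$. Each of them is globally stabilizable under some window law, depending on the plant, if and only if*

$$d\le1,\qquad\text{or}\qquad d=2\ \text{ and }\ n\le3.$$

For the next result, let $F:[1,\infty)\to(0,\infty)$ be locally Lipschitz, with $F(r)/r$ nondecreasing and $F(r)/r^2$ nonincreasing. A plant has *growth $F$* if, for each bounded set of values $q$, there is $M$ with $|f(X,q)|\le MF(|X|)$ for $|X|\ge1$.

**Theorem 4 (Sharp growth test).** *Let Assumption 3 hold, and let $\lambda=\Lambda(|R|)$ with $\Lambda$ nondecreasing. If*

$$\int_1^\infty\Lambda\Big(\frac{c\,r^2}{F(r)}\Big)\frac{dr}{F(r)}=\infty\qquad\text{for every }c>0,\tag{15}$$

*then every plant of growth $F$ that satisfies Assumption 1 is globally stabilizable. If (15) fails, then for each $n\ge2$ some such plant of order $n$ is not.*

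For constant $\Lambda$, (15) is the classical Osgood–Wintner condition. For $\Lambda(r)=(1+r)^\gamma$ with $\gamma\ge0$ and $F(r)=r^k$ with $1\le k\le2$, it reads

$$k\le\frac{2\gamma+1}{\gamma+1}.$$

Thus a speed of linear growth handles all plants of growth $|X|^{3/2}$.

Theorem 3 rests on the following lemma, proved in Appendix B.

**Lemma 4 (Cycles of quadratic fields).** *Let $H:\mathbb R^3\to\mathbb R^3$ be a homogeneous quadratic polynomial map. Every nonconstant periodic solution of*

$$w'=H(w)-\big(w\cdot H(w)\big)w,\qquad |w|=1,\tag{16}$$

*has nonzero mean over its period.*

**Proof of Theorem 2.** (i) Consider a state that is not clearing. Its free motion lasts for a time $T\le D/\inf\lambda$. By Assumption 3 and Gronwall's inequality, its particles are bounded on $[0,T)$. By Lemma 1, $X$ is then an escape. The function $\ell=R-\int_0^tX\,d\theta$ has derivative $-X(t-\tau)$, which is bounded on $[0,T)$. The integral in (14) is at most $D$, so (14) fails.

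Conversely, suppose the integral is finite for some escape and some $\ell$. Restart close to $T$, so that $T<\tau$ and the integral is less than $D$. Define a bounded history by $X(t-\tau)=-\dot\ell(t)$ for $0\le t<T$. On $[T-\tau,0)$, take the constant value that gives $R(0)=\ell(0)$. Then $R=\ell+\int_0^tX\,d\theta$ on $[0,T)$.

For each $t<T$, integrate (4) backward to time $0$ from $(x,v)=(0,q(t))$, with $y=q$. This defines an initial profile on $[0,\xi(T))$, which is bounded by Assumption 3. Extend it by zero. The free motion of this state is the given escape, so the state is not clearing. This direction does not use $\inf\lambda>0$.

(ii) Along a hidden escape with $\ell=0$, any window law is bounded. The integral in (14) is finite, so the system is not globally stabilizable.

Suppose now that there is no hidden escape. We use a result of Angeli and Sontag [11]. Consider a locally Lipschitz control system with a continuous output that is unbounded along every escape. Then the state at time $t$ is bounded by a nondecreasing function of $t$, of the norm of the initial state, and of the suprema of the input and output on $[0,t]$.

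Apply this to $\dot X=f(X,q)$, $\dot Z=X$, with output $Z$. We obtain constants $B_k$ such that $|X(t)|\le B_k$ whenever $t$, $|X(0)|$, $\sup|q|$ and $\sup_{[0,t]}|Z|$ are at most $2k$. Choose a smooth $\lambda(R)\ge1$ with

$$\lambda(R)\ge B_k+k\qquad\text{for }k-1\le|R|\le k,\quad k=1,2,\dots$$

Along any escape, $R=\ell+\int_0^tX\,d\theta$ is unbounded. For large $k$, let $t_k$ be the first time at which $|R|=k$. On $[0,t_k]$ we have $|\dot R|\le B_k+k$. The last passage of $|R|$ from $k-1$ to $k$ before $t_k$ therefore contributes at least $1$ to the integral in (14). These passages do not overlap, so (14) holds.

(iii) Choose a smooth $\lambda(X)\ge1+\max_{|q|\le|X|}|f(X,q)|$. Near the end of an escape, $\lambda\ge|\dot X|$, which gives (14). ∎

**Proof of Theorem 3.** By Theorem 2(ii), we must decide when hidden escapes exist. Plants of degree at most one have no escapes.

Let $d=2$ and $n\le3$. After adding coordinates that remain zero, we may take $n=3$. For bounded inputs,

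$$\dot X=H(X)+O(1+|X|),$$

with $H$ homogeneous quadratic and independent of $q$.

Suppose there is a hidden escape. Near its end, put $r=|X|$ and $w=X/r$, and use the time $s=\int r\,dt$. Since $|d\log r/dt|\le\text{const}\cdot r$, we have $s\to\infty$. As a function of $s$, $w$ satisfies (16) with an error $O(1/r)$ that tends to zero. Moreover $w\,ds=X\,dt$, so for some $M$,

$$\Big|\int_{s_1}^{s_2}w\,ds\Big|\le M\qquad\text{for all }s_1,s_2.\tag{17}$$

By the Arzelà–Ascoli theorem, some shifts $w(s_j+\cdot)$ with $s_j\to\infty$ converge locally uniformly to an exact solution of (16). This solution satisfies (17), and so does every orbit in its $\omega$-limit set. No equilibrium on the sphere satisfies (17). By the Poincaré–Bendixson theorem, the limit set is a periodic orbit. Its mean is zero by (17), which contradicts Lemma 4.

For $d=2$ and $n=4$, take $X=(X_1,X_2)\in\mathbb C^2$ and a real input $q$, with

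$$\dot X_1=(1+\mathrm i)\overline{X_1}X_2+(q-1)X_1,\qquad \dot X_2=(1+2\mathrm i)X_1^2+(q-1)X_2 .$$

The feedback $\kappa=-2|X|^2$ gives $\dot r\le(\sqrt5\,r-1-2r^2)r\le-\tfrac38r$, so Assumption 1 holds. For $q\equiv1$ there is the solution

$$X_k(t)=(1-t)^{-1-\mathrm ik},\qquad \int_0^tX_k\,d\theta=\frac{(1-t)^{-\mathrm ik}-1}{\mathrm ik},\qquad k=1,2.$$

This is a hidden escape.

For $d\ge3$, take $\dot X=X^3+q$ with $\kappa=-X^3-X$. For $q=0$, the solution $(1-2t)^{-1/2}$ is a hidden escape. Appending equations $\dot X_j=-X_j$ extends both examples to higher orders. ∎

**Proof of Theorem 4.** Put $G(r)=r^2/F(r)$. Then $G$ is nondecreasing and $G(r)/r$ is nonincreasing.

Assume (15), and take an escape with $R=\ell+\int_0^tX\,d\theta$. For large $j$, let $t_j$ be the first time at which $|X|=2^j$. There is $M$, independent of $j$, with $|\dot X|\le MF(2^j)$ on $[0,t_j]$. Set

$$\delta_j=\frac{2^j}{4MF(2^j)},\qquad J_j=[t_j-\delta_j,t_j].$$

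These intervals are disjoint, since $t_j-t_{j-1}\ge2\delta_j$.

On $J_j$ we have $|X-X(t_j)|\le2^j/4$. With $e=X(t_j)/2^j$, it follows that $e\cdot\dot R\ge2^{j-1}$ there for large $j$. Hence

$$|R|\ge\frac{2^j\delta_j}8=\frac{G(2^j)}{32M}$$

on at least half of $J_j$. Therefore

$$\int_{J_j}\lambda\,dt\ \ge\ \frac{\delta_j}2\,\Lambda\Big(\frac{G(2^j)}{32M}\Big)\ \ge\ \frac1{8M}\int_{2^j}^{2^{j+1}}\Lambda\Big(\frac{G(r)}{64M}\Big)\frac{dr}{F(r)} .$$

Summing over $j$ gives (14).

Now suppose the integral in (15) is finite for some $c$. Then $\int_1^\infty dr/F<\infty$. Put $N=2/c$, and let $\varphi(r)=F(r)/r$ for $r\ge1$ and $\varphi(r)=F(1)r$ for $r\le1$. The plant

$$\dot X=\big((1+\mathrm iN)\varphi(|X|)+q\big)X,\qquad X\in\mathbb C,$$

has growth $F$ and is stabilized by $\kappa=-2\varphi(|X|)$.

For $q=0$ and $X(0)=1$, its solution is $X=r^{1+\mathrm iN}$ with $\dot r=F(r)$, which is an escape. Integration by parts gives

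$$\Big|\int_0^tX\,d\theta\Big|=\Big|\int_1^rG(s)\,s^{\mathrm iN-1}\,ds\Big|\le\frac{2G(r)}N=c\,G(r).$$

Since $dt=dr/F(r)$, condition (14) fails with $\ell=0$. For $n>2$, append stable coordinates. ∎

**Example.** Consider $\dot X=X^2+q$, the plant of [4], with $\lambda=\cosh(aR)$ and $a>0$. Along any escape, $X\to+\infty$ and $d(1/X)/dt\to-1$, so $X\sim(T-t)^{-1}$. Also $d\log X/dt=X+q/X$, so $R=\log X+O(1)$. Thus $\lambda$ is comparable to $(T-t)^{-a}$. For every $D$ and $\tau$, the system is globally stabilizable exactly when $a\ge1$.

**Remark 3.** When $\inf\lambda>0$, condition (14) says that the ODE

$$\frac{dX}{ds}=\frac{f(X,q)}{\lambda(X,R)},\qquad \frac{dR}{ds}=\frac{X-h}{\lambda(X,R)},$$

with inputs $q$ and $h$, is forward complete. It can therefore be checked by the Lyapunov characterization in [11].

**Remark 4 (Flux actuation).** Let $\nu=\lambda=\lambda(R)$ with $\inf\lambda>0$, let $f=f_0(X)+Bq$ with $B$ constant, and let $g$ be as in Assumption 3. Along a free motion, $m=\int_0^tq\,d\theta$ is bounded by $D\sup|y|$. The variable $Y=X-Bm$ solves $\dot Y=f_0(Y+Bm)$, and $R-\int_0^tY\,d\theta$ is Lipschitz. So (14) for this auxiliary plant, with input $m$, implies that every state is clearing. The auxiliary plant inherits the degree bound and the growth of $f_0$. The positive assertions of Theorems 3 and 4 therefore hold for this class under flux actuation.

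## 4. Buffer-driven production line with recycling

### 4.1 Model and nonnegative control law

The production model of [1] is

$$\dot Q=\alpha\,\omega(R)\rho(0,t)-\min\{Q,\mu\},\qquad R(t)=\int_{t-\tau}^tQ\,d\theta,\tag{18}$$

$$\partial_t\rho=\omega(R)\,\partial_x\rho+A(D-x)\rho(0,t)-C(x)\rho,\tag{19}$$

$$U=\omega(R)\rho(D,t),\qquad \omega(R)=\frac1{P(1+R)}.\tag{20}$$

Here $Q$ is the buffer level and $\rho$ is the density of parts. The constants $\alpha,\mu,A,P$ are positive, and the friction $C\ge0$ is Lipschitz. With $\omega$ extended evenly, this is (1)–(3) with $\lambda=\nu=\omega$. The speed has no positive lower bound.

Fix a set point $Q^*\in(0,\mu)$. Let $y^*=Q^*/(\alpha\,\omega(\tau Q^*))$, and let $\rho^*$ be the steady profile with $\rho^*(0)=y^*$.

For $a\in(0,1]$, take a Lipschitz nominal law with

$$\alpha\kappa(Q)\ge Q^*\quad(0\le Q\le Q^*),\qquad \alpha\kappa(Q)=aQ^*+(1-a)\min\{Q,\mu\}\quad(Q\ge Q^*).\tag{21}$$

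The left branch may be the softened bang–bang branch used in [1]. The right branch drains the buffer slowly enough that the commanded outflow never falls faster than the recycled material decays. We apply the positive part of the predictor law:

$$U(t)=\max\{0,\ \omega(R(t))\,v(D,0)\},\tag{22}$$

with $v(D,\cdot)$ as in (10).

**Theorem 5 (Recycling threshold).**

*(i) Suppose $A(D-x)<C(x)$ on $[0,D]$, and choose $a\in(0,1]$ with $A(D-x)+2a<C(x)$ on $[0,D]$. From every nonnegative initial state, (18)–(22) has a unique global solution. It is nonnegative and converges to $(Q^*,\rho^*)$ in the supremum norm. After a finite time, its outflow is exactly $\kappa(Q)$. The equilibrium is stable.*

*(ii) Suppose $AD>C(0)$. There are constant positive initial data for which the line stalls and $Q$ is unbounded under every input, of either sign.*

For constant friction, the threshold is therefore $AD=C$. We make no claim at equality. The numerical example of [1] has $AD=0.2$ and $C=1$, so (i) applies to it with any $a<0.4$. The theorem imposes no upper limit on $U$ or $Q$.

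### 4.2 Proof of Theorem 5

(i) *Nonnegative states are clearing.* Since $A(D-x)\le C(x)$, successive approximation in (4) keeps the particles of the free motion in $[0,\sup\rho(\cdot,0)]$. Hence $0\le Q\le Q(0)+\alpha D\sup\rho(\cdot,0)$ along the free motion, and $\omega$ is bounded below. Let $\sigma_0$ be the initial clearing time.

*Closed-loop equation.* Write $y=\rho(0,\cdot)$, and let $y_c=P(1+R)\kappa(Q)$ be the commanded density. For $t\ge\sigma_0$, let $\phi(t)$ be the entry time of the particle that leaves at time $t$. Let $b(t)$ be the exit value that this particle would have if it had entered with value zero, for the same $y$ and $R$.

The exit value is an increasing affine function of the entry value. By (13), the law (22) is therefore equivalent to

$$y(t)=\max\{y_c(t),b(t)\},\qquad t\ge\sigma_0.\tag{23}$$

In the variable $\xi$, equations (18) and (23) form a locally Lipschitz Volterra system. It has a unique maximal solution, as in Lemma 1.

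Put $\eta=\max_xA(D-x)/(C(x)-2a)<1$. Let $c>0$ be any locally Lipschitz function with $\dot c\ge-2ac$. Along the particle that defines $b$,

$$\frac d{dt}\frac vc\le A(D-x)\frac yc-(C(x)-2a)\frac vc ,$$

and consequently

$$\frac{b(t)}{c(t)}\le\eta\sup_{[\phi(t),t)}\frac yc .\tag{24}$$

With $c=1$, (23) and (24) bound $y$ by the initial profile and the running supremum of $y_c$. Since $\kappa$ is bounded and $\dot Q\le\alpha y/P$, the solution exists for all $t\ge0$.

*The constraint becomes inactive.* By (23),

$$\dot Q\ge\alpha\kappa(Q)-\min\{Q,\mu\},\qquad t\ge\sigma_0.$$

Suppose first that $Q<Q^*$ for all $t\ge\sigma_0$. Then $\dot Q\ge Q^*-Q$, so $Q\to Q^*$ and $y_c\to y^*$. Also $y$ and $t-\phi(t)$ are bounded. From (23) and (24) with $c=1$, we get $\limsup y\le y^*$, and then $\limsup b\le\eta y^*$. Thus $y=y_c$ for large $t$.

Otherwise $Q(t_1)\ge Q^*$ for some $t_1\ge\sigma_0$, and by comparison $Q\ge Q^*$ from then on. For $t\ge t_1$ we have $\dot Q\ge-a\min\{Q,\mu\}$. By (21), for $t\ge t_2=t_1+\tau$,

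$$\frac d{dt}\kappa(Q)\ge-a\kappa(Q),\qquad \dot R=\int_{t-\tau}^t\dot Q\,d\theta\ge-aR .$$

So $c(t)=y_c(\max\{t,t_2\})$ is admissible in (24), and

$$\frac{y(t)}{c(t)}\le\max\Big\{1,\ \eta\sup_{[\phi(t),t)}\frac yc\Big\},\qquad t\ge t_2.\tag{25}$$

In particular $y/c$ is bounded, and hence so is the outflow $\omega y$. Thus $Q$ and $R$ grow at most linearly, and $\int_0^\infty\omega\,dt=\infty$. The line therefore completes infinitely many transits. By (25), each transit reduces the bound on $y/c$ by the factor $\eta$ until that bound is $1$. Again $y=y_c$ after a finite time.

*Convergence and stability.* In both cases $Q$ eventually follows the nominal equation and converges to $Q^*$. Lemma 2 provides $(\rho,U)$ and gives $\rho\to\rho^*$. Since $y\ge b$, we have $U\ge0$, and hence $\rho\ge0$. The identification with the feedback (22) and the uniqueness follow as in Theorem 1.

At the equilibrium, (24) gives $b\le\eta y^*$, so the steady inflow is positive. Start near the equilibrium and use the unclipped law (10). By Lemma 1, the free motion stays near the equilibrium. Afterwards $Q$ moves monotonically toward $Q^*$. By (12), $\rho$ and $U$ remain near their steady values. In particular $U>0$, so this is also the solution under (22). This proves stability.

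(ii) Choose $\delta\in(0,D)$ such that

$$\varepsilon=A(D-\delta)-C_\delta>0,\qquad C_\delta=\max_{[0,\delta]}C.$$

Take constant initial data $\rho_0,Q_0>0$. The free motion is nonnegative. It cannot escape in finite time, because the sources are linear and $\omega\le1/P$. As long as $\xi\le\delta$,

$$y(t)\ge\rho_0e^{-C_\delta t}+A(D-\delta)\int_0^te^{-C_\delta(t-\theta)}y(\theta)\,d\theta,$$

and therefore $y(t)\ge\rho_0e^{\varepsilon t}$.

Put $h=\tau/2$. Let $d_k$ be the distance travelled during $[kh,(k+1)h]$, counted only until $\xi$ reaches $\delta$. Consider $k\ge0$ with $d_{k+2}>0$. Since $\dot Q\ge\alpha\omega y-Q$,

$$Q\ge\alpha\rho_0e^{\varepsilon kh-\tau}d_k\qquad\text{on }[(k+1)h,(k+2)h].$$

This interval lies in the window of every $t\in[(k+2)h,(k+3)h]$. It follows that

$$d_kd_{k+2}\le\frac{e^{\tau-\varepsilon kh}}{P\alpha\rho_0}.$$

Also $\dot Q\ge-Q$, including on the constant history, so $\dot R\ge-R$. Hence $\omega(R(t+\tau))\le e^\tau\omega(R(t))$, and $d_{k+2}\le e^\tau d_k$. Combining the two bounds gives

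$$\sum_{k\ge0}d_k\le\frac{\tau e^\tau}{P(1+\tau Q_0)}+\frac{e^\tau}{\sqrt{P\alpha\rho_0}}\sum_{k\ge0}e^{-\varepsilon kh/2}.$$

For large $Q_0$ and $\rho_0$, the right side is less than $\delta$. Then $\xi<\delta$ forever, so no injected material reaches the buffer. Since $\int_0^\infty\omega\,dt<\infty$, $Q$ is unbounded. ∎

## 5. Conclusion

Under Assumptions 1 and 2, multi-layer predictor feedback has the largest region of attraction that any controller can have. When this region is the whole state space, the stability is uniform. Forward completeness is neither necessary nor sufficient for this to happen. It is not necessary because suitable window laws overcome the finite escape of every stabilizable quadratic plant of order at most three. It is not sufficient because recycling can stall a production line whose buffer is stable.

The results use an exact model and full state measurement. Robustness to model errors, upper limits on the inflow, and explicit speed laws for all quadratic plants of order three remain open.

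## Appendix A. Proofs of the lemmas in Section 2

### A.1 Proof of Lemma 1

Take $t=0$ and put $Z(t)=\int_0^tX\,d\theta$ for $t\ge-\tau$, so that $R(t)=Z(t)-Z(t-\tau)$. Use $s=\xi$ as the independent variable. The unknowns are $\sigma(s)$, $p_1(s)$, $Z(\sigma(s))$ and the bounded Borel function $v(\cdot,s)$, where $v(x,s)$ is frozen for $s\ge x$.

On each time interval of length $\tau$, the term $Z(\sigma-\tau)$ is an already known Lipschitz function of $\sigma$. The evaluation $p_2(s)=v(s,s)$ is Lipschitz in the supremum norm. On bounded sets, $\lambda$ is bounded away from zero. Thus all integrands are bounded and Lipschitz on bounded sets of the unknowns.

The contraction principle gives local existence and uniqueness, and continuation as long as the unknowns are bounded. For a clearing state, only finitely many intervals of length $\tau$ occur. Gronwall's inequality on each of them shows that nearby states are clearing and gives the Lipschitz dependence. ∎

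### A.2 Proof of Lemma 2

The speed is bounded below along the given trajectory, so every particle leaves at a finite time $t'$. Parametrized by its position, its value must solve

$$\frac{dv}{dx}=-\frac{g(x,v,y,W)}{\lambda(W)},\qquad v|_{x=0}=y(t'),$$

where $y$ and $W$ are evaluated at the time when the particle is at $x$.

By Assumption 2, the solution exists and is uniformly bounded back to the inlet or to time zero. This determines $u$, and (3) determines $U$. Both are Borel, since the solution depends continuously on $t'$ and on the exit value.

The profile $u^*$ solves the same equation with $(y^*,W^*)$ in place of $(y,W)$. Gronwall's inequality on $[0,D]$ gives (12). ∎

### A.3 Proof of Lemma 3

Suppose the lemma fails for states $z_j$ with $\|z_j\|\le r$. We splice their free motions into the free motion of a single state that is not clearing. The backward splicing of ODE trajectories in Step 2 follows [10], [12]. The additional task is to realize the spliced trajectory by a bounded history and a bounded profile.

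**Step 1: a limit motion.** Let $m_j(t)$ be the sum of $t$, of $\sup_{[-\tau,t]}|X_j|$, and of the supremum of the absolute values taken up to time $t$ by the particles of the $j$th free motion. The function $m_j$ is continuous and increasing, and $m_j(0)\le r$. While $m_j\le k$, its growth rate is bounded by a constant depending only on $k$.

Passing to a subsequence, we may assume that $\sup m_j\to\infty$. We may also assume that, for every integer $k>r$, the time at which $m_j=k$ converges to a limit $S_k$. The $S_k$ are positive and strictly increasing. Let $T=\lim S_k\in(0,\infty]$.

On each compact subinterval of $[0,T)$, the free motions are defined and uniformly bounded for large $j$. By the Arzelà–Ascoli theorem, we may assume that $W_j\to W=(X,R)$ locally uniformly on $[0,T)$. Then $\int_0^T\lambda(W)\,dt\le D$.

If $T=\infty$, put $T_0=\tau$. Otherwise choose $T_0\in(0,T)$ with $T-T_0<\tau$. In both cases,

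$$\int_{T_0}^T\lambda(W)\,dt<D.\tag{26}$$

Choose $T_0<T_1<\cdots$ tending to $T$, and set $T_{-1}=0$ and $I_k=[T_k,T_{k+1})$. We may assume that $\sup_{I_k}|y_j|$ converges, for each $k$, to a limit $Y_k$.

**Step 2: splicing.** Let numbers $\varepsilon_k\in(0,1]$ and integers $n_k$ be given for $k\ge0$. We claim that there are indices $j(k)\ge n_k$ and a solution of

$$\dot{\tilde X}=f(\tilde X,\tilde q),\qquad \tilde q=q_{j(k)}\ \text{ on }I_k,$$

on $[T_0,T)$, with a bounded history at $T_0$, such that

$$|\tilde W-W|\le\varepsilon_k\qquad\text{on }I_k,\quad k\ge0.\tag{27}$$

We first obtain $|\tilde X-X|\le\varepsilon_k'$ on $I_k$, for arbitrary $\varepsilon'_k\in(0,1]$ and all $k\ge-1$. By Gronwall's inequality there are constants $L_k\ge1$ with the following property for large $j$. A solution with input $q_j$ that is within $\delta\le1/L_k$ of $X_j$ at time $T_{k+1}$ extends backward over $I_k$ and stays within $L_k\delta$ of $X_j$.

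Put

$$\delta_{-1}=1,\qquad \delta_{k+1}=\frac{\min\{\delta_k,\varepsilon_k'\}}{3L_k}.$$

Take $j(k)$ so large that $|X_{j(k)}-X|\le\delta_{k+1}$ on $\overline{I_k}$. Let $\mathcal B_k$ be the closed ball of radius $\delta_k$ about $X(T_k)$. A backward solution from $\mathcal B_{k+1}$ with input $q_{j(k)}$ stays within $3L_k\delta_{k+1}$ of $X$ on $I_k$, and so ends in $\mathcal B_k$.

The backward images of the balls $\mathcal B_k$ at time $0$ are thus nested nonempty compact sets. The solution $\tilde X$ starting from a common point has the required accuracy.

It remains to control the window integral.

*Case $T=\infty$.* Use $\tilde X$ on $[0,\tau]$ as the history. For $t\ge\tau$ we have $\tilde R-R=\int_{t-\tau}^t(\tilde X-X)\,d\theta$. Each $I_k$ affects this integral on only finitely many of the intervals. Sufficiently small $\varepsilon_k'$ therefore give (27).

*Case $T<\infty$.* The functions $\dot R_j-X_j=-X_j(\cdot-\tau)$ involve only times before $T-\tau$, so they are uniformly bounded for large $j$. Hence $\dot R-X$ is essentially bounded on $[0,T)$. Redefine the history of $\tilde X$ at $T_0$ by

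$$\tilde X(t-\tau)=\tilde X(t)-\dot R(t),\qquad T_0\le t<T,$$

using a bounded Borel representative. On $[T-\tau,T_0)$, take the constant value that gives $\tilde R(T_0)=R(T_0)$. Then $\tilde R=R$ on $[T_0,T)$, and (27) follows.

**Step 3: a bounded profile.** Put $\tilde y=\tilde q/\nu(\tilde W)$. Extend $g$ to all real $x$ by its values at $x=0$ and $x=D$. By Assumption 2, the planar flows of (4) driven by $(y_j,W_j)$ exist in both time directions. On $[T_0,T_k]$ they are bounded and Lipschitz on bounded sets, uniformly for large $j$.

Let $\Psi_{j,k}$ be the backward flow map from $T_k$ to $T_0$. Before choosing the indices $j(k)$, pass to a subsequence for which $\Psi_{j,k}\to\Psi_k$ locally uniformly, for each $k$. Let $M_0$ bound $|(x,v)|$ for the particles of the $j$th free motion at time $T_0$, for all large $j$. Define

$$\mathcal A_k=\{\zeta\in\mathbb R^2:\ |\Psi_k(\zeta)|\le M_0+2^{-k}\}.$$

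These sets are compact, because the forward flows are uniformly bounded on bounded sets.

For $n_k$ large and $\varepsilon_k$ small, the backward flow driven by $(\tilde y,\tilde W)$ has two properties:

1. It takes $\mathcal A_{k+1}$ at time $T_{k+1}$ into $\mathcal A_k$ at time $T_k$.
2. It takes $(0,\tilde y(t))$ at any time $t\in I_k$ into $\mathcal A_k$ at time $T_k$.

To see this, consider first the $j$th flow. If it takes $\zeta\in\mathcal A_{k+1}$ to $\zeta'$, then $\Psi_{j,k}(\zeta')=\Psi_{j,k+1}(\zeta)$. If it takes $(0,y_j(t))$ to $\zeta'$, then $|\Psi_{j,k}(\zeta')|\le M_0$, since this is a particle of the $j$th free motion. In both cases $\zeta'$ lies in a bounded set depending only on $k$, and

$$|\Psi_k(\zeta')|\le M_0+2^{-k-1}+o(1)$$

uniformly as $j\to\infty$.

On $I_k$, the pair $(\tilde y,\tilde W)$ is uniformly as close as we wish to $(y_{j(k)},W_{j(k)})$ when $n_k$ is large and $\varepsilon_k$ is small. Gronwall's inequality and the continuity of $\Psi_k$ now give both properties. The choices of $n_k$ and $\varepsilon_k$ depend only on $k$.

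It follows that, for every $t\in[T_0,T)$, the backward solution from $(0,\tilde y(t))$ ends in $\mathcal A_0$ at time $T_0$. Its value there is at most $M_0+1$ in modulus.

**Step 4: contradiction.** By (26), we can also choose $n_k$ and $\varepsilon_k$ so that

$$D'=\int_{T_0}^T\lambda(\tilde W)\,dt<D,\qquad \sup_{I_k}|\tilde y|\ge Y_k-1\quad(k\ge0).$$

Step 3 defines a bounded Borel profile on $[0,D')$ at time $T_0$, which we extend by zero. Together with the history of Step 2, this is a state. By uniqueness, its free motion has plant state $\tilde X$ and outlet value $\tilde y$ on $[T_0,T)$.

By hypothesis this state is clearing. Hence $T<\infty$, and $\tilde X$ and $\tilde y$ are bounded on $[T_0,T)$. So $X$ and the sequence $(Y_k)$ are bounded.

There is therefore one constant that, for each $t<T$, bounds $|X_j|+|y_j|$ on $[0,t]$ for all large $j$. Assumption 2 and Gronwall's inequality then bound $\limsup_jm_j(t)$ independently of $t<T$. But $\liminf_jm_j(t)\ge k$ for $t\in(S_k,T)$, and $k$ is arbitrary. This is a contradiction. ∎

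## Appendix B. Proof of Lemma 4

We count contacts with great circles. This adapts the classical proof that closed orbits of planar quadratic systems are convex [16]. For the geometry of the spherical field (16), see [17].

Let $\Gamma$ be the orbit of a nonconstant periodic solution $w$.

*The curves $\Gamma$ and $-\Gamma$ are disjoint.* The right side of (16) is even in $w$, so $-w(-s)$ is also a solution. If the two orbits met, then $-w(-s)=w(s+c)$ for some $c$ and all $s$. Taking $s=-c/2$ would give $w(c/2)=0$, which is impossible.

The two curves therefore bound disjoint closed discs $\Delta$ and $-\Delta$. In particular, $\Gamma$ is not a great circle.

*A great circle transverse to $\Gamma$ meets it at most twice.* Parametrize the circle $e\cdot w=0$ by an angle $\psi$. On this circle, the normal component of the field is

$$e\cdot H(w)=c_0+c_1\cos2\psi+c_2\sin2\psi .$$

This function changes sign at most four times.

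Since $\Gamma$ is the oriented boundary of $\Delta$, the normal component has one sign wherever the circle enters $\Delta$ and the opposite sign wherever it leaves. The function is $\pi$-periodic, so the same signs occur on entering and leaving $-\Delta$. If the circle meets $\Gamma$ in $2k$ points, it crosses $\Delta\cup(-\Delta)$ in $2k$ disjoint arcs. This forces at least $4k$ sign changes, so $k\le1$.

*The mean is not zero.* Since $\Gamma$ is not a great circle, $\det(w,w',w'')\ne0$ at some $s_0$. Choose $e$ orthogonal to $w(s_0)$ and $w'(s_0)$, with $e\cdot w''(s_0)>0$. Then $e\cdot w$ vanishes at $s_0$ and is positive at nearby points on both sides.

If $w$ had zero mean, $e\cdot w$ would be negative at some other point. For small $\varepsilon>0$, the function $(e-\varepsilon w(s_0))\cdot w$ would then take the signs $+,-,+,-$ in cyclic order. The same would hold for all nearby normal vectors. By Sard's theorem, one of these defines a great circle transverse to $\Gamma$. That circle meets $\Gamma$ at least four times, a contradiction. ∎
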